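# 3-WL in Linear Depth: Graph Identification from Marked Vertices of Iterated Line Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Line graph transformation can strengthen a Weisfeiler–Leman (WL) test without raising its dimension. Yang (2027) proved that 3-WL separates any two non-isomorphic graphs after finitely many transformations, but obtained no useful bound on their number. We show that $\max\{5,\lceil n/3\rceil+1\}$ transformations suffice for graphs with at most $n$ vertices, and that some pairs need $n/12-O(1)$. For $k$-WL, the worst-case depth has order $n/k$. We also show that universal identification needs much less than 3-WL. It holds for 1-WL with a single marked vertex, the test underlying the simplest node-marking subgraph neural networks. For $n\ge7$, this test succeeds by depth $n-2$, which is asymptotically optimal. Both upper bounds come from a backward-transfer theorem for color refinement with one mark.

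## 1 Introduction

The WL tests are the usual measure of which graphs a graph neural network (GNN) can tell apart. Message passing is bounded by 1-WL (Xu et al., 2019), and networks that multiply pair features can reach 3-WL (Maron et al., 2019). Node-marking subgraph GNNs lie strictly between these two levels (Zhang et al., 2023). No fixed dimension distinguishes all graphs (Cai et al., 1992).

One can instead keep the test and change its input. A connected graph other than $K_3$ and $K_{1,3}$ can be recovered from its line graph (Whitney, 1932). On these graphs, Yang (2026) proves *backward transfer* for 3-WL: equivalent line graphs have equivalent roots. The same paper shows that this fails for 1-WL. In the forward direction, Kunisky & Sawczuk (2026) determine the WL dimension on the roots that guarantees a given level of equivalence on their line graphs.

The closest earlier result is the universal identification theorem of Yang (2027, Theorem 2). It states that if $G\not\cong H$, then 3-WL distinguishes $L^r(G)$ and $L^r(H)$ for some $r\ge0$. Its proof passes to an iterate of minimum degree at least five and encodes the vertices of that iterate one at a time. As that paper notes, the argument yields no useful uniform bound on $r$. The paper also proves that $r=\Omega(n)$ can be necessary.

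We ask how large $r$ must be, and whether 3-WL is needed at all. We prove that the worst-case depth is linear in $n$. We also prove that 1-WL becomes universal at linear depth once a single vertex is marked. Without a mark, iteration never helps 1-WL (Yang, 2026).

The main step is that one mark restores backward transfer for 1-WL. A suitable mark in $L^r(G)$ then gives unique colors to all vertices of a tree with $r$ edges in $G$. Our upper bounds do not rely on the earlier identification theorem.

**Contributions.**

1. We show that marking one vertex of $L^{n-2}(G)$ makes 1-WL color all vertices differently, for every connected graph on $n\ge7$ vertices other than a path or cycle. The depth $n-2$ is exact (Section 3.1).
2. We prove universal identification by depth $n/k+O(1)$ for $k$-WL with $k\ge3$, and by depth $n-2$ for marked 1-WL (Section 3.2).
3. We give lower bounds that match up to a constant factor for $k$-WL, up to an asymptotic factor of four for 3-WL, and up to a factor $1+o(1)$ for marked 1-WL (Section 3.3).

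## 2 Background and Notation

Graphs are finite, simple and undirected. A connected graph is *forked* if it has a vertex of degree at least three. It is *basic* if it is a path, is a cycle, or has at most five vertices. Thus a *nonbasic* graph is a connected forked graph with at least six vertices.

**Line graph transformation.** The vertices of $L(G)$ are the edges of $G$, and two of them are adjacent if they meet. The $r$-fold iterate is $L^r(G)$, with $L^0(G)=G$. We call $r$ the *depth*.

**Weisfeiler–Leman refinement.** We follow the convention of Yang (2027). For $k\ge3$, the relation $\equiv_{k\text{-WL}}$ is equivalence in counting logic with $k$ variables. In particular, 3-WL has the power of folklore refinement on pairs. The test 1-WL is ordinary color refinement.

**Marked 1-WL.** For $h\in V(X)$, run 1-WL from the coloring that separates $h$ from all other vertices. Let $c^h(x)$ be the sequence of colors received by $x$, using one injective encoding for all graphs and marks. The *marked signature* of $X$ is the multiset, over all $h\in V(X)$, of the histograms of $c^h$. Write $X\equiv_{\mathrm m}Y$ when the marked signatures agree. This is the test SWL(VS) of Zhang et al. (2023). It is the lowest level of their node-marking hierarchy and is strictly weaker than 3-WL.

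**Worst-case depth.** Let $\rho_k(n)$ be the least $R$ such that $k$-WL separates every non-isomorphic pair of graphs with at most $n$ vertices at some depth $r\le R$. Define $\rho_{\mathrm m}(n)$ in the same way for marked 1-WL.

## 3 Universal Identification at Linear Depth

We begin with the effect of a single mark. We then bound the depth needed for identification and show that linear depth cannot be avoided.

### 3.1 From one mark to a discrete coloring

**Theorem 1 (One mark suffices).** *Let $G$ be a nonbasic graph on $n$ vertices and let $r\ge\max\{5,n-2\}$. Then $L^r(G)$ has a vertex $h$ for which $c^h$ is injective. If $n\ge7$ and $r<n-2$, then $L^r(K_n)$ has no such vertex.*

*Proof idea.* Color each vertex of $L^{r-1}(G)$ by the colors of its incident edges. The mark forces this coloring to be stable, and the argument repeats down to $G$. We choose $h$ so that its ancestors cover a large tree and have no symmetry. All vertices of $G$ then have distinct colors, and this property passes back up to $L^r(G)$ (Appendices B.1 and B.2). □

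Shipman (2005) showed that two colors can break all automorphisms of a sufficiently high iterate, with four exceptional roots. In Theorem 1, one of the two color classes is a single vertex, and color refinement itself certifies that no symmetry remains.

### 3.2 How many transformations identify every graph?

**Theorem 2 (Identification at linear depth).** *Let $G,H$ be graphs with at most $n$ vertices.*

*(i) If $k\ge3$ and $r\ge\max\{5,\lceil n/k\rceil+1\}$, then*
$$G\cong H\iff G\equiv_{k\text{-WL}}H\ \text{ and }\ L^r(G)\equiv_{k\text{-WL}}L^r(H).$$

*(ii) If $r\ge\max\{5,n-2\}$, then*
$$G\cong H\iff G\equiv_{\mathrm m}H\ \text{ and }\ L^r(G)\equiv_{\mathrm m}L^r(H).$$

Either part implies the identification theorem of Yang (2027). The comparison at depth zero is used only to count basic components.

*Proof idea.* Part (ii) follows from Theorem 1 and Whitney's theorem (Appendix B.3). For (i), we treat each of the $k$ pebbles in the bijective pebble game as a mark. Linear algebra shows that the root vertices named by different pebbles are matched consistently. Each pebble accounts for $r-1$ further root vertices, so $k$ pebbles account for the whole graph (Appendices B.4 and B.5). □

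### 3.3 Linear depth is necessary

**Theorem 3 (Worst-case depth).**

*(i) For $n\ge52$, we have $\lfloor (n-4)/12\rfloor\le\rho_3(n)\le\lceil n/3\rceil+1$.*

*(ii) Uniformly for $3\le k\le n$, we have $\rho_k(n)+1=\Theta(n/k)$.*

*(iii) We have $\rho_{\mathrm m}(n)=(1-o(1))n$.*

*Proof idea.* Theorem 2 gives the upper bounds. For (i), we lengthen the wires of the Cai–Fürer–Immerman (CFI) pair over $K_4$ until no pebble reaches the middle vertices of two gadgets. The lower bound in (ii) follows from the pullback theorem of Yang (2027). For (iii), we encode the sign of a permutation at the ends of $q$ long paths. A mark must cover $q-1$ of these paths to detect it (Appendix B.6). □

## 4 Consequences for Graph Encoders and Their Cost

The general adapter of Yang (2027) maps $G$ to $(f(G),f(L^r(G)))$, where $f$ belongs to an invariant encoder family. Theorem 2 supplies a sufficient depth and allows weaker encoders.

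**Corollary 4 (Explicit universal adapters).** *Suppose an invariant encoder family separates all pairs that marked 1-WL separates. Then its adapter family at depth $\max\{5,n-2\}$ separates all non-isomorphic graphs with at most $n$ vertices. For a 3-WL-equivalent family, depth $\max\{5,\lceil n/3\rceil+1\}$ suffices.*

Each transformation at most doubles the maximum degree, so $|V(L^r(G))|\le n^{r+1}2^{r^2/2}$. The graphs at the first depth where 3-WL separates a pair therefore have $2^{O(n^2)}$ vertices. This matches the $2^{\Omega(n^2)}$ lower bound of Yang (2027, Proposition 52).

## 5 Discussion and Conclusion

Universal identification by line graph iteration takes linear depth in the worst case. It already holds for color refinement with one mark, where the leading constant is exactly one.

For 3-WL, we have not determined the leading constant. Our bounds leave a gap between $1/12$ and $1/3$. The results concern exact tests and whole encoder families. They give no efficient isomorphism algorithm, since the transformed graphs can be very large.

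## A Mathematical Background and Proof Roadmap

### A.1 Proof roadmap

Appendix B.1 moves a marked coloring down one depth. Appendix B.2 constructs marks that name prescribed root vertices, and Appendix B.3 deduces identification by marked 1-WL. Appendices B.4 and B.5 combine several marks to obtain the bound for $k$-WL. Appendix B.6 contains the lower bounds.

### A.2 Notation and cited results

**Colorings.** A coloring *determines* a quantity if that quantity is equal on vertices of equal color. It is *stable* if it determines the multiset of neighbor colors. A set is *visible* if it is a union of color classes. A vertex is *fixed* if it is alone in its class. A coloring of $X\sqcup Y$ is *balanced* if every color occurs equally often in $X$ and $Y$. We write multisets additively and identify a color with a one-element multiset.

The color $c^h(x)$ determines the distance from $x$ to $h$, finite or infinite. The color $c^h(h)$ depends only on the marked component.

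**Lemma 5 (Equal marks).** *Let $X,Y$ be connected, with $h\in V(X)$, $h'\in V(Y)$ and $c^h(h)=c^{h'}(h')$. Then $c^h$ and $c^{h'}$ form a stable balanced coloring of $X\sqcup Y$ in which $\{h,h'\}$ is a class.*

*Proof.* Together they form the stable 1-WL coloring with $h$ and $h'$ marked. Let $d_{\alpha\beta}$ count the $\beta$-neighbors of an $\alpha$-vertex. In either graph, the class sizes satisfy $n_\alpha d_{\alpha\beta}=n_\beta d_{\beta\alpha}$. The marked class has size one in each graph, so connectivity forces all sizes to agree. □

**Footprints.** Unfolding $h\in V(L^r(G))$ into nested pairs gives a set of edges of $G$. They form the *footprint* of $h$. At depth zero, the footprint is $h$ itself. A footprint is connected and has at most $r$ edges (Knor & Niepel, 1998; see also Yang, 2027, proof of Lemma 23). For a subgraph $T$ of $G$ and $r\ge1$, the graph $L^r(T)$ is the subgraph of $L^r(G)$ induced by the vertices with footprint in $T$.

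**Pebble games.** We have $X\equiv_{k\text{-WL}}Y$ exactly when Duplicator wins the bijective $k$-pebble game from the empty position (Hella, 1996). A position $(x_1,\dots,x_j)\to(x'_1,\dots,x'_j)$, with $j\le k$, is *winning* if she wins from it. A winning position is a partial isomorphism and stays winning when a pair is removed. If $j<k$, it has an *answer*: a bijection $x\mapsto x'$ such that adding any pair $(x,x')$ gives a winning position.

**Lemma 6 (Standard consequences of the game).** *Let $k\ge3$.*

*(a) If $(h,x)\to(h',x')$ is winning, then $c^h(x)=c^{h'}(x')$.*

*(b) If $X\equiv_{k\text{-WL}}Y$, their components can be matched in $k$-WL-equivalent pairs.*

*Proof.* For (a), induct on the refinement round. The initial colors agree. An answer maps the neighbors of $x$ onto those of $x'$ and, by induction, preserves their previous colors.

For (b), let $x\to x'$ be winning. By (a), answers map the component of $x$ onto that of $x'$ whenever these components contain a pebbled pair. When no pebble remains, Duplicator can use an answer to $x\to x'$. The two components are therefore equivalent. An answer to the empty position now shows that each equivalence class of components covers equally many vertices in $X$ and $Y$. Equivalent components have equal order, so their numbers agree. □

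**Results used for lower bounds.** For $k\ge3$, equivalence of $G,H$ under $k(r+1)$-WL implies $L^r(G)\equiv_{k\text{-WL}}L^r(H)$ (Yang, 2027, Theorem 43). There is a constant $\varepsilon>0$ such that, for all large $n$, some non-isomorphic graphs with at most $n$ vertices are $\lfloor\varepsilon n\rfloor$-WL equivalent (Cai et al., 1992).

## B Proofs of the Main Results

### B.1 Backward transfer with one mark

**Theorem 7 (Marked backward transfer).** *Let $X,Y$ be connected graphs with at least five vertices each. Let $c$ be a stable balanced coloring of $L(X)\sqcup L(Y)$. Suppose some visible set of edges, called marked, consists of either*

*(a) one edge of each graph, or*

*(b) two adjacent edges of each graph.*

*Define the profile $p(x)$ of a vertex of $X\sqcup Y$ to be the multiset of colors of its edges. Then $c(xy)$ determines $\{\!\{p(x),p(y)\}\!\}$, and $p$ is a stable balanced coloring of $X\sqcup Y$.*

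*Proof.* Call a vertex set $R$ *readable* if $c(e)$ determines $\{\!\{p(x):x\in e\cap R\}\!\}$. We show that readability spreads to neighbors, and then find a readable set meeting both graphs.

**Step 1: if $R$ is readable, so is its closed neighborhood $N[R]$.** By stability, $c(xy)$ determines $p(x)+p(y)$. Indeed, this sum consists of the colors adjacent to $xy$ and two copies of $c(xy)$. Hence the color of an edge meeting $R$ determines both endpoint profiles.

Call an edge *outgoing* if exactly one endpoint lies in $R$. The outgoing edges whose other endpoint has profile $\pi$ form a visible set $O_\pi$. Let $t(\pi)$ count the entries of $\pi$ that are colors of outgoing edges. A vertex outside $R$ with profile $\pi$ has exactly $t(\pi)$ neighbors in $R$. It belongs to $N[R]$ exactly when $t(\pi)>0$.

If $e$ is disjoint from $R$, its number of neighbors in $O_\pi$ is
$$t(\pi)\cdot|\{x\in e:p(x)=\pi\}|.$$
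So $c(e)$ determines the second factor whenever $t(\pi)>0$. Thus $N[R]$ is readable.

**Step 2: case (b).** In either graph, write the marked edges as $ab,ad$ and call $a$ the *center*. Let $E_j$ be the visible set of unmarked edges adjacent to exactly $j$ marked edges. Then $E_2$ consists of the unmarked edges at $a$ and the *chord* $bd$, if present. The set $E_1$ consists of the edges from $\{b,d\}$ to vertices outside $\{a,b,d\}$.

Suppose a chord has the same color as an edge $g=ax$ at a center. From now on, $a,b,d$ refer to the graph containing $g$. Three facts follow.

- A chord has no neighbor in $E_2$. So $g$ is the only unmarked edge at $a$.
- Every neighbor of a chord is marked or lies in $E_1$. So every other edge at $x$ ends in $b$ or $d$.
- A chord is adjacent to all $E_1$-edges of its graph. By stability and balance, so is $g$. These edges therefore all contain $x$.

By connectivity, the graph containing $g$ has vertex set $\{a,b,d,x\}$, a contradiction. Hence the edges at the centers form a visible set. By balance, the two centers have equal profiles, so they form a readable set.

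**Step 3: case (a).** Call the endpoints of the marked edges *hubs*. An unmarked edge is a *spoke* if it contains a hub, and is *outer* otherwise. Spokes and outer edges form visible sets. Let $P_u$ be the multiset of spoke colors at a hub $u$.

If $uv$ is marked, the *mate* of a spoke $f=ux$ is $vx$, when this edge exists. Let $m(f)$ be the color of the mate, or the empty multiset if there is none. The spokes equal or adjacent to $f$ have colors $P_u+m(f)$. Therefore
$$c(f)\ \text{ determines }\ P_u+m(f).\tag{B.1}$$

We claim that $c(f)$ determines $P_u$. Suppose instead that spokes $f=ux$ and $f'=u'x'$ have the same color $\alpha$, but $P_u\ne P_{u'}$. Let $uv$ and $u'v'$ be the marked edges at these hubs. They may be the same edge.

By (B.1), $m(f)\ne m(f')$. We may assume that $f$ has a mate $g=vx$ of color $\beta$, and that $\gamma=m(f')\neq\beta$. Here $\gamma$ may be empty. We have $P_u+\beta=P_{u'}+\gamma$, and balance gives $P_u+P_v=P_{u'}+P_{v'}$. Hence there are multisets $A,D$ with
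$$P_u=A+\gamma,\qquad P_{u'}=A+\beta,\qquad P_v=D+\beta,\qquad P_{v'}=D+\gamma.$$
Since $\alpha$ occurs at both $u$ and $u'$, it lies in $A$. Applying (B.1) to each color of $A$ and $D$ gives the following values of $m$.

| Spoke | Value of $m$ |
|---|---|
| at $u$, with color in $A$ | $\beta$ |
| at $u'$, with color in $A$ | $\gamma$ |
| at $v$, with color in $D$ | $\gamma$ |
| at $v'$, with color in $D$ | $\beta$ |

We show that $|A|=1$, using that distinct spokes have distinct mates. If $\beta\notin D$, only one spoke at $v$ has color $\beta$, and the first row gives $|A|\le1$. If $\beta\in D$, the third row applied to $g$ gives $\gamma=\alpha$. The mate of $f'$ then has color $\gamma$ and $m$-value $\alpha\ne\beta$. By the fourth row, $\gamma\notin D$. So only one spoke at $v'$ has color $\gamma$, and the second row gives $|A|\le1$.

Thus $u'$ has exactly two spokes, namely $f'$ and a spoke $g'=u'y'$ of color $\beta$. Every spoke at $v'$ has a mate. If its color lies in $D$, this follows from the table. Otherwise it is the unique spoke of color $\gamma$ at $v'$, which is the mate of $f'$. So all spokes of this graph end in $x'$ or $y'$.

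The spokes $f$ and $g$ are adjacent to the same outer edges. By stability, $x'$ and $y'$ are incident with equally many outer edges. Any outer edge $x'z'$ has the color of an outer edge at $x$, so the colors of its adjacent spokes include $\alpha+\beta$. The spokes at $x'$ supply only $\alpha+\gamma$. Hence $z'$ lies on a spoke, and $z'=y'$.

It follows that $x'y'$ is the only possible outer edge at $x'$ or $y'$. The graph therefore has vertex set $\{u',v',x',y'\}$, a contradiction. This proves the claim.

By balance, the two marked edges have the same color, and some spoke of $X$ has the same color as a spoke of $Y$. The hubs of these spokes have equal profiles by the claim. By balance, the other two hubs also have equal profiles. Together with the claim, this shows that the set of hubs is readable.

**Step 4: conclusion.** By Step 1 and connectivity, the whole vertex set is readable. So $c(xy)$ and $p(x)$ determine $p(y)$, which makes $p$ stable. In either graph, the number of edge ends with profile $\pi$ is $|\pi|$ times the number of vertices with that profile. This number is determined by the histogram of $c$. Hence $p$ is balanced. □

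### B.2 One mark fixes a tree

Let $G$ be nonbasic and write $G_i=L^i(G)$. For $i\ge1$, the graph $G_i$ is connected, contains a triangle and has at least five vertices. This is clear for $i=1$. It persists because a connected graph with a triangle has at least as many edges as vertices.

For $h\in V(G_r)$, define colorings of $G_r,\dots,G_0$ by
$$c_r^h=c^h,\qquad c_i^h(x)=\{\!\{c_{i+1}^h(e):x\in e\in E(G_i)\}\!\}.$$
Let $\operatorname{Fix}(h)$ be the set of vertices of $G$ fixed by $c_0^h$.

**Corollary 8 (Transfer to every earlier depth).** *Let $G,H$ be nonbasic, with $h\in V(G_r)$, $h'\in V(H_r)$ and $c^h(h)=c^{h'}(h')$. For each $i\le r$, the colorings $c_i^h,c_i^{h'}$ form a stable balanced coloring of $G_i\sqcup H_i$. For $i<r$, the color of an edge of $G_i\sqcup H_i$ determines the multiset of its endpoint colors.*

*Proof.* Start with Lemma 5 and apply Theorem 7 repeatedly. In case (a), the endpoints of the marked edges are visible, since their profiles contain a marked color. They are adjacent, which gives case (b) at the next depth. In case (b), the centers are visible, since their profiles contain two marked entries. This gives case (a) at the next depth. □

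Taking $H=G$ and $h'=h$ gives two rules for $i<r$.

- **Down.** If $F\subseteq E(G_i)$ is visible, the color of a vertex of $G_i$ determines its number of edges in $F$.
- **Up.** If $U\subseteq V(G_i)$ is visible, so is the set of edges meeting $U$. In particular, an edge with fixed endpoints is fixed.

**Lemma 9 (Fixing a tree).** *Let $T$ be a forked subtree of $G$ with $t\ge5$ edges. For every $r\ge t$, some $h\in V(G_r)$ satisfies $V(T)\subseteq\operatorname{Fix}(h)$.*

*Proof.* Let $X$ be a forked graph with $s\ge4$ edges. Then $L(X)$ is connected, has $s$ vertices and contains a triangle, so it is forked. Extending three edges at one vertex gives a forked spanning tree of $L(X)$, with $s-1$ edges. Adding one more edge gives a forked spanning subgraph with $s$ edges.

We can therefore choose forked graphs $T_0=T,T_1,\dots,T_{r-5}$ such that $T_{i+1}$ is a spanning subgraph of $L(T_i)$ and $T_{r-5}$ has exactly five edges.

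The five-vertex graph $L(T_{r-5})$ has a spanning tree $T_{r-4}$ with edges of the form
$$oa,\quad od,\quad ob,\quad be.$$
Indeed, a forked spanning tree either has this form or is a star with center $o$. In the second case, some further edge $be$ joins two leaves, and we replace $oe$ by $be$.

Let $T_{r-3}$ be the path $od,oa,ob,be$ in $L(T_{r-4})$. Let $T_{r-2},T_{r-1},T_r$ be its successive line graphs. The last is a single vertex $h$. For every $i<r$, we have $T_i\subseteq G_i$ and $E(T_i)=V(T_{i+1})$. Starting from $\{h\}$, the down rule makes every $V(T_i)$ visible.

The sets $\{od,be\}$ and $\{oa,ob\}$ are visible, by their degrees in $T_{r-3}$. The vertex $b$ is fixed, since it is the only vertex of degree two in $T_{r-4}$. By the up rule, the edges at $b$ form a visible set, and this set splits both pairs. So all edges of $T_{r-4}$ are fixed.

In a connected graph with at least two edges, distinct vertices have distinct nonempty sets of incident edges. Hence, for $i\le r-4$, if all edges of $T_i$ are fixed, then so are all its vertices. Descending to $T_0$ completes the proof. □

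*Proof of Theorem 1.* Grow three edges at a vertex of $G$ into a tree with $\max\{5,n-2\}$ edges. This tree misses at most one vertex. Lemma 9 gives a mark that fixes all vertices of the tree, and therefore all vertices of $G$. By the up rule, it fixes all vertices of $G_1,\dots,G_r$.

Now let $G=K_n$ and $r\le n-3$. The footprint of any $h$ misses two vertices. Their transposition induces an automorphism of $G_r$ that fixes $h$. This automorphism is nontrivial, because a nontrivial automorphism of a connected graph with at least three vertices moves some edge. Hence $c^h$ is not injective. □

### B.3 Identification by marked 1-WL

Say that a vertex $h$ *identifies* a connected graph $X$ if every connected $Y$ with a vertex $h'$ satisfying $c^{h'}(h')=c^h(h)$ is isomorphic to $X$. By Lemma 5, this holds whenever $c^h$ is injective.

**Lemma 10 (Basic graphs).** *Every vertex of a basic graph identifies it.*

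*Proof.* By Lemma 5, $c^h(h)$ determines all class sizes and all neighbor counts between classes. In particular, it determines the order and degrees, which identify paths and cycles among connected graphs.

If there are at most five vertices, the classes other than $\{h\}$ have total size at most four. Each class induces a regular graph, which is determined by its order and degree. Two classes are joined completely or not at all, except that two classes of size two may be joined by a perfect matching. In every case, these data determine the graph. □

*Proof of Theorem 2(ii).* Only the reverse implication needs proof. If $h$ identifies $X$, the marked signature of any graph determines its number of components isomorphic to $X$. To obtain this number, count the vertices $x$ with $c^x(x)=c^h(h)$ and divide by the corresponding count in $X$.

By Lemma 10, $G$ and $H$ therefore have the same basic components, with multiplicities. Let $X$ be nonbasic with at most $n$ vertices. By Theorem 1, $L^r(G)$ and $L^r(H)$ have equally many components isomorphic to $L^r(X)$. Basic root components contribute equally to these counts.

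A nonbasic root component $Y$ contributes exactly when $Y\cong X$. This follows from Whitney's theorem, since all iterates of $X$ and $Y$ are connected and have at least five vertices. So the nonbasic components also agree. □

### B.4 Comparing the vertices fixed by several marks

Fix $k\ge3$, $r\ge5$ and nonbasic graphs $G,H$. Positions refer to the $k$-pebble game on $G_r,H_r$. If $h\to h'$ is winning, Lemma 6 and Corollary 8 give a color-preserving bijection
$$\varphi_{h,h'}:\operatorname{Fix}(h)\to\operatorname{Fix}(h').$$
As in Yang (2026; 2027), we use incidence matrices to pass between depths.

**Lemma 11 (Two marks).** *Let $(h_1,h_2)\to(h_1',h_2')$ be winning. If $v\in\operatorname{Fix}(h_2)$ and $v'=\varphi_{h_2,h_2'}(v)$, then $c_0^{h_1}(v)=c_0^{h_1'}(v')$.*

*Proof.* Call the colors coming from $h_1,h_1'$ *first colors*, and those coming from $h_2,h_2'$ *second colors*. We show that each pair of a first and a second color occurs equally often in $G_i$ and $H_i$, for $1\le i\le r$. For $i=r$, apply Lemma 6(a) to an answer.

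Assume the claim at depth $i+1$, where $i\ge1$. Let $B,B'$ be the unsigned vertex–edge incidence matrices of $G_i,H_i$. Let $f,f'$ be the indicators of a first color on $G_i,H_i$, and let $g,g'$ be the indicators of a second color.

A vector in the kernel of $B^{\mathsf T}$ changes sign across every edge. Since $G_i$ is connected and has a triangle, this kernel is zero. So $BB^{\mathsf T}$ is invertible.

Both $B$ and $B^{\mathsf T}$ send functions of the second color to functions of the second color. For $B$, this is the definition of a profile. For $B^{\mathsf T}$, it is Corollary 8. Thus $BB^{\mathsf T}$ maps the space of such vertex functions onto itself, and
$$y=B^{\mathsf T}(BB^{\mathsf T})^{-1}g$$
is a function of the second color with $By=g$.

Let $y'$ be the same function of the second color on $E(H_i)$. The value $(By)(x)$ depends only on the profile of $x$, and the same profiles occur in both graphs. Hence $B'y'=g'$. By Corollary 8, $B^{\mathsf T}f$ and $B'^{\mathsf T}f'$ are the same function of the first color. The induction hypothesis now gives
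$$\langle f,g\rangle=\langle B^{\mathsf T}f,y\rangle=\langle B'^{\mathsf T}f',y'\rangle=\langle f',g'\rangle.$$
This proves the claim at depth $i$.

By Corollary 8, the second color of an edge of $G\sqcup H$ determines whether it meets $\{v,v'\}$. The claim at depth one therefore shows that the edges at $v$ and at $v'$ have the same multiset of first colors. □

A long path of degree-two vertices contains no forked tree, so Lemma 9 does not apply inside it. We record such paths by their lengths instead.

Let $W(G)$ be the set of vertices of degree at least three. A *thread* is a non-backtracking walk of positive length that starts in $W(G)$, has only inner vertices of degree two, and ends at a vertex of degree other than two. Exactly $d(u)$ threads start at each $u\in W(G)$.

For $u,v\in W(G)$, let $\tau(u,v)$ be the multiset of lengths of threads from $u$ to $v$. Let $\tau(u,u)$ also record $d(u)$ and the multiset of lengths of threads from $u$ to leaves. Every edge of $G$ lies on a thread, so $(W(G),\tau)$ determines $G$ up to isomorphism.

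For a set $U$ of root vertices in either graph, let $\mu(U)$ count the depth-$r$ vertices $x$ of that graph with $U\subseteq\operatorname{Fix}(x)$.

**Lemma 12 (The map of a position).** *Let $(h_1,\dots,h_j)\to(h_1',\dots,h_j')$ be winning. The maps $\varphi_{h_i,h_i'}$ combine into a bijection*
$$\varphi:\bigcup_i\operatorname{Fix}(h_i)\to\bigcup_i\operatorname{Fix}(h_i')$$
*that preserves degrees and $\tau$. If $U\subseteq\operatorname{Fix}(h_i)$, then $\mu(U)=\mu(\varphi(U))$.*

*Proof.* Take $u\in\operatorname{Fix}(h_a)$ and $v\in\operatorname{Fix}(h_b)$, with images $u',v'$ under the respective maps. Consider the stable coloring of $G\sqcup H$ coming from $h_a,h_a'$. The set $\{u,u'\}$ is a class. The vertices $v,v'$ have equal colors, by definition if $a=b$ and by Lemma 11 otherwise. Thus $u=v$ exactly when $u'=v'$, so $\varphi$ is a well-defined bijection.

A stable coloring determines degrees. It also determines the number of non-backtracking walks from a vertex with any prescribed color sequence. Indeed, the number of choices at each step depends only on the previous, current and next colors. Hence $\tau(v,u)=\tau(v',u')$ when $u,v\in W(G)$.

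Finally, let $x\mapsto x'$ be an answer to $h_i\to h_i'$. Apply the first paragraph to $(h_i,x)\to(h_i',x')$. It shows that $U\subseteq\operatorname{Fix}(x)$ exactly when $\varphi(U)\subseteq\operatorname{Fix}(x')$. □

### B.5 Identification by $k$-WL

Keep the setting of Appendix B.4 and put $b=r-1$. Two distinct vertices of $W(G)$ are *linked* if a thread joins them. For $K\subseteq W(G)$, let $G\langle K\rangle$ consist of $K$ and all threads with both ends in $K$. Write $\|K\|$ for its number of vertices. For $Z\subseteq W(G)$, a *$Z$-piece* is a component of the link graph on $W(G)\setminus Z$. The same definitions apply to $H$.

**Lemma 13 (One pebble removes $b$ vertices).**

*(a) If a nonempty set $U\subseteq W(G)$ lies in a connected subgraph with at most $b$ vertices, then $\mu(U)>0$.*

*(b) Let $K$ be a piece with $\|K\|\le tb$, where $t\ge1$. Then some nonempty $U\subseteq K$ lies in a connected subgraph of $G\langle K\rangle$ with at most $b$ vertices and satisfies $\|K\setminus U\|\le(t-1)b$.*

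*Proof.* For (a), add edges at a vertex of $U$ until its degree in the subgraph is at least three. The result is forked and has at most $\max\{4,b+2\}=r+1$ vertices. Enlarge it to six vertices if necessary. A forked spanning tree then has between five and $r$ edges, and Lemma 9 applies.

For (b), choose a connected subgraph $Q$ of $G\langle K\rangle$ that meets $K$ and has $\min\{b,\|K\|\}$ vertices. Put $U=V(Q)\cap K$. If $Q$ contains an inner vertex of a thread, connectivity forces it to contain an end of that thread. Hence $Q$ is disjoint from $G\langle K\setminus U\rangle$, which gives the bound. □

Let $\varphi$ be the map of a winning position, and let $Z\subseteq W(G)$ lie in its domain. Identify $Z$ with $\varphi(Z)$. Consider two $Z$-pieces $K,K_1$, each in either graph. A *type isomorphism* is a $\tau$-preserving bijection $Z\cup K\to Z\cup K_1$ that is the identity on $Z$. If one exists, the pieces have the same *type*, and $\|K\|=\|K_1\|$.

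**Lemma 14 (Counting pieces).** *Let $0\le t\le k$. For every winning position with at most $k-t$ pairs and every such $Z$, each type with $\|K\|\le tb$ occurs equally often in $G$ and $H$.*

*Proof.* We induct on $t$. For $t=0$, there are no such pieces. Let $t\ge1$ and fix a piece $K$ of the given type. Choose $U\subseteq K$ by Lemma 13(b).

A *copy* is the image of $U$ under a type isomorphism. Every piece of this type contains the same positive number of copies, and distinct pieces share none. It therefore suffices to show that $G$ and $H$ contain equally many copies. A type isomorphism extends along threads. So every copy $U_1$ in a piece $K_1$ satisfies
$$\mu(U_1)>0,\qquad \|K_1\setminus U_1\|\le(t-1)b.$$

Let $x\mapsto x'$ be an answer to the position. Fix $x$, and let $\psi$ be the map of the position extended by $(x,x')$. We claim that $\psi$ sends each copy $U_1\subseteq\operatorname{Fix}(x)$ to a copy.

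Let $K_1$ be the piece containing $U_1$. The set $K_1\setminus U_1$ is a union of $(Z\cup U_1)$-pieces, each of size at most $(t-1)b$. By induction, type isomorphisms send these to distinct $\psi(Z\cup U_1)$-pieces of $H$. No thread joins distinct pieces. These maps therefore combine with $\psi|_{Z\cup U_1}$ into a $\tau$-preserving injection
$$\theta:Z\cup K_1\to W(H).$$

For $u\in K_1$, all $d(u)$ threads from $u$ end in $Z\cup K_1$ or at leaves. Since $\theta$ preserves $\tau$ and degrees, all threads from $\theta(u)$ end in $\theta(Z\cup K_1)$ or at leaves. The set $\theta(K_1)$ is also connected in the link graph. Hence it is a $Z$-piece, and $\psi(U_1)$ is a copy.

The same argument applies to $\psi^{-1}$. Thus $\psi$ matches the copies in $\operatorname{Fix}(x)$ with those in $\operatorname{Fix}(x')$. It preserves $\mu$ by Lemma 12. Summing over $x$ gives
$$\sum_{x\in V(G_r)}\ \sum_{\text{copies }U_1\subseteq\operatorname{Fix}(x)}\frac1{\mu(U_1)}
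=\sum_{x'\in V(H_r)}\ \sum_{\text{copies }U_1\subseteq\operatorname{Fix}(x')}\frac1{\mu(U_1)}.$$
Each side counts every copy in its graph exactly once. □

*Proof of Theorem 2(i).* First let $G,H$ be nonbasic with $G_r\equiv_{k\text{-WL}}H_r$. Apply Lemma 14 to the empty position, with $t=k$ and $Z=\varnothing$. The only pieces are $W(G)$ and $W(H)$, and $\|W(G)\|\le n\le kb$. They therefore have the same type, so $G\cong H$.

For arbitrary $G,H$, Lemmas 6 and 10 at depth zero show that their basic components agree. Lemma 6(b) at depth $r$ shows that their iterates have the same multiset of equivalence classes of components. Remove the equal contributions of the basic root components. The nonbasic root components are then matched in pairs with equivalent $r$th iterates. Each pair is isomorphic by the first paragraph. The forward implication follows from invariance. □

### B.6 Pairs that require linear depth

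Theorem 2 gives all upper bounds in Theorem 3. It remains to prove the lower bounds.

*Proof of Theorem 3(i).* We lengthen the wires in the CFI pair over $K_4$ (Cai et al., 1992). Duplicator's strategy adapts the moving-defect argument of Yang (2027, Appendix D.6).

Fix $\ell\ge3$. For every edge $e$ of $K_4$, take two paths $e^0,e^1$ with $\ell$ vertices each, called *wires*. Assign one end of each wire to each endpoint of $e$. Give each base vertex $v$ a charge $\chi_v\in\mathbb F_2$, and let $E(v)$ be its set of base edges. For every $s\in\mathbb F_2^{E(v)}$ with sum $\chi_v$, add a *middle vertex* $(v,s)$. Join it to the $v$-end of $e^{s_e}$ for each $e\in E(v)$.

In $G$, all charges are zero. In $H$, exactly one charge is one. Both graphs have $12\ell+16$ vertices.

The middle vertices are exactly the degree-three vertices with no degree-two neighbor. Two of them over the same base vertex have distance two. Two over different base vertices have distance at least $\ell+1$, with equality exactly when they are attached to a common wire. In $G$, the four vertices $(v,0)$ have pairwise distance $\ell+1$. Four such middle vertices in $H$ would agree on every base edge, forcing total charge zero. Hence $G\not\cong H$.

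Let $r\le\ell$. A footprint at depth $r$ contains middle vertices over at most one base vertex. If there is such a vertex $v$, call $v$ its *location* and say that it *blocks* the three edges at $v$. Otherwise the footprint lies in one wire over an edge $e$. Its location is then $e$, and it blocks only $e$. In both cases, it meets wires only over blocked edges.

Say that $a\in\mathbb F_2^{E(K_4)}$ has *defect* $w$ if $\sum_{e\ni v}a_e$ equals the charge of $v$ in $H$ exactly for $v\ne w$. The zero vector has a defect. Changing $a$ on $ww'$ moves the defect from $w$ to $w'$. The maps
$$e^i\mapsto e^{i+a_e},\qquad (v,s)\mapsto(v,s+a|_{E(v)})$$
form an isomorphism after the middle vertices over $w$ are deleted. They induce a location-preserving isomorphism $f_a$ between the parts of $L^r(G)$ and $L^r(H)$ with location other than $w$.

Duplicator maintains a vector $a$ such that $f_a$ matches all pebbles and no pebble is located at its defect $w$. Before a pebble is placed, at most two remain. Each blocks at most one edge at $w$, so some edge $ww'$ is unblocked. Change $a$ on this edge to obtain $a'$. Then $f_{a'}$ is defined on the remaining pebbles and agrees there with $f_a$.

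She answers with $f_{a'}$ on vertices located at $w$, and with $f_a$ elsewhere. This is a bijection, and either $a$ or $a'$ maintains her invariant. Thus 3-WL fails at every depth $r\le\ell$. Taking $\ell=\lfloor(n-16)/12\rfloor$ proves the bound. □

*Proof of Theorem 3(ii).* The two results at the end of Appendix A.2 give $k(\rho_k(n)+1)>\lfloor\varepsilon n\rfloor$ for all large $n$. For bounded $n$, use $\rho_k(n)+1\ge1$. □

*Proof of Theorem 3(iii).* The construction uses the $(q-2)$-transitivity of the alternating group. It is in the spirit of the graphs of Nýdl (1992), which cannot be reconstructed from subgraphs containing a large fraction of their vertices.

Fix $q\ge3$ and let $\ell\ge2$. Take vertices $p_1,\dots,p_q$. For each even permutation $\sigma$ of $\{1,\dots,q\}$, add a path $z_{\sigma,0},\dots,z_{\sigma,q}$, called a *chain*. Join $z_{\sigma,i}$ to $p_{\sigma(i)}$ for $1\le i\le q$. Attach to each $p_i$ a path of length $\ell$, called a *leg*, ending at a vertex $a_i$.

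The unions of cycles $R_i=C_{i+2}\sqcup C_{2q+2-i}$, for $1\le i\le q$, are pairwise non-isomorphic and have equal order. A *cone of type $i$* consists of $R_i$ and one vertex joined to all of it. Let $\eta$ be the transposition $(1\,2)$. Form $G$ by joining $a_i$ to a new copy of $R_i$ for each $i$. Form $H$ by joining $a_{\eta(i)}$ to $R_i$ instead. Both graphs have $q\ell+O_q(1)$ vertices.

The vertices lying in triangles are exactly those in cones. An isomorphism must preserve cone types, so it maps $p_i$ to $p_{\eta(i)}$. It also maps chains to chains and preserves their direction, since the vertices $z_{\sigma,0}$ are the only leaves. The identity chain would then map to a chain for $\eta$. This is impossible because $\eta$ is odd. Hence $G\not\cong H$.

Let $r<(q-1)\ell$. For a depth-$r$ vertex $h$ of either graph, let $I(h)$ be the set of cone types met by its footprint. If $|I(h)|\ge2$, the footprint contains $|I(h)|$ whole legs. Therefore $|I(h)|\le q-2$ in all cases.

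Fix a set $I$ of at most $q-2$ types, and choose an even permutation $\pi$ that agrees with $\eta$ on $I$. Define a bijection $f_I:V(G)\to V(H)$ as follows. Send $z_{\sigma,j}$ to $z_{\pi\sigma,j}$ and leg $i$ to leg $\pi(i)$. Send the cycles at $a_i$ to those at $a_{\pi(i)}$, using an isomorphism if $i\in I$ and any vertex bijection otherwise.

After deleting the cones with types outside $I$, the map $f_I$ is an isomorphism that preserves cone types. It therefore induces a bijection $h\mapsto h'$ between the depth-$r$ vertices with $I(h)=I$ in the two graphs.

Give each $R_i$ with $i\notin I$ one color, and give every other vertex of $G$ its own color. Transfer these colors to $H$ by $f_I$. Since all $R_i$ are 2-regular, the resulting coloring of $G\sqcup H$ is stable and balanced.

Coloring each edge by the multiset of its endpoint colors gives a stable balanced coloring of the line graphs (Yang, 2026, Proposition 2). Indeed, the new neighbor counts and class sizes are determined by the old ones. If both endpoints of an edge have colors that are unique in their graph, so does the edge.

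After $r$ steps, we obtain a stable balanced coloring in which $\{h,h'\}$ is a class. It refines the 1-WL coloring with $h,h'$ marked, so $c^h$ and $c^{h'}$ have equal histograms. Combining the bijections over all $I$ gives $L^r(G)\equiv_{\mathrm m}L^r(H)$.

Thus $\rho_{\mathrm m}(n)\ge(1-1/q)n-O_q(1)$ for every fixed $q\ge3$, which proves the claim. □
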